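# Stochastic Frontier Models with Many Efficient Firms and a Single Cross Section

Claude

*Autonomous unpublished manuscript*

**Abstract**

Horrace, Jung and Lee (2021) estimate a production frontier from a long panel in which a positive share of firms is fully efficient and the rest are separated from the frontier by a gap. We ask whether these two features make the panel unnecessary. With symmetric noise of unknown distribution, they do. One cross section identifies the frontier, the share of efficient firms and both error distributions, however small the share and the gap. Inefficiency may depend arbitrarily on the inputs, and no instrument is needed. A minimum distance estimator of the intercept, the slopes and the share is $\sqrt N$-consistent whenever the characteristic function of the noise has a finite logarithmic integral. Under mild regularity this condition is also necessary, even if the noise distribution is known. For noise as smooth as the normal, we find the exact exponent of the minimax rate for the intercept and the share. The same estimator attains it.

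Keywords: Stochastic Frontier Model, Zero Inefficiency, Endogenous Inputs, Identification, Minimax Rate.

# 1 Introduction

Stochastic frontier (SF) models separate inefficiency from noise either by specifying their distributions (Aigner, Lovell and Schmidt, 1977) or by averaging the noise over time (Schmidt and Sickles, 1984). Models with many fully efficient firms follow the same two routes. Kumbhakar, Parmeter and Tsionas (2013) use a cross section and a parametric likelihood. Horrace, Jung and Lee (HJL, 2021) use the adaptive LASSO and let the number of periods $T$ diverge. They assume that a share $\delta_0>0$ of the $N$ firms is efficient and that every other firm has inefficiency at least $\eta>0$.

The panel does two jobs in HJL. The within transformation removes the correlation between inputs and inefficiency, and a large $T$ reveals which firms are efficient. It is natural to ask how much of this work the assumptions $\delta_0>0$ and $\eta>0$ can do without a panel.

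Existing results give little reason for optimism. Without a gap, the frontier is estimated at logarithmic rates even when the noise is known to be normal (Kneip, Simar and Van Keilegom, 2015; Carpentier, Delattre, Roquain and Verzelen, 2021). Schwarz and Van Bellegem (2010) use a gap in the support to identify the variance of normal noise. For symmetric noise of unknown form, Delaigle and Hall (2016) assume that the signal has no symmetric component, and Florens, Simar and Van Keilegom (2020) fit a Laguerre expansion of the inefficiency density.

Two strands are closest to this paper. Bordes, Mottelet and Vandekerkhove (2006), Hunter, Wang and Hettmansperger (2007) and Butucea and Vandekerkhove (2014) study location mixtures of an unknown symmetric density. They obtain identification, and in the last two papers $\sqrt N$ rates, for mixing distributions with two or three support points. Ben-Moshe and Genesove (2026) observe that firms at the frontier make instruments unnecessary. With noise, they estimate from a panel and a parametric inefficiency distribution.

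We take $T=1$, leave both distributions nonparametric and allow endogenous inputs. We show that the model is identified for every $\delta_0>0$ and $\eta>0$, and we determine when its parameters can be estimated at the rate $\sqrt N$. Relative to HJL, the main costs are a fixed $\eta$ and noise that is symmetric and independent of inefficiency.

Section 2 presents the model, the identification result and the estimator. Section 3 gives rates of convergence and lower bounds, and Section 4 concludes. Proofs are collected in the Appendix.

# 2 Identifying the Frontier without a Panel

## 2.1 Production function

We observe i.i.d. data from

$$y_i=\alpha_0+x_i'\beta_0+v_i-u_i=w_i'\theta_0+v_i-u_i,\qquad i=1,\dots,N,\tag{1}$$

where $x_i\in\mathbb R^p$, $w_i=(1,x_i')'$ and $\theta_0=(\alpha_0,\beta_0')'$. Let $\delta_0=\Pr(u_i=0)$, and let $G_x$ be the distribution of $u_i\ge0$ given $x_i=x$. For a distribution $G$ on $[0,\infty)$, write

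$$\delta(G)=G(\{0\}),\qquad L_G(z)=\int e^{-zu}\,dG(u).$$

Throughout, $\mathrm i=\sqrt{-1}$ and $t$ is a frequency.

**Assumption 1** The support of $x_i$ lies in no hyperplane, and for almost every $x$:

(i) given $x_i=x$, the noise $v_i$ is independent of $u_i$ and symmetric about zero, and its characteristic function vanishes on no interval;

(ii) $G_x$ is supported on $\{0\}\cup[\eta,\infty)$ for some $\eta>0$, which may be unknown and depend on $x$;

(iii) $\limsup_{|t|\to\infty}|L_{G_x}(\mathrm it)-\delta(G_x)|<\delta(G_x)$.

If the inefficient firms have a density, the Riemann–Lebesgue lemma reduces (iii) to $\delta(G_x)>0$. Ties among inefficient firms are also allowed, provided their total mass is below $\delta(G_x)$. The simulation design of HJL satisfies Assumption 1. Nothing links the distributions $G_x$ at different $x$, so least squares is generally inconsistent for $\beta_0$.

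## 2.2 Identification

**Theorem 1** *Under Assumption 1, the distribution of $(y_i,x_i)$ determines $\theta_0$ and the conditional distributions of $u_i$ and $v_i$ given $x_i$.*

Symmetric noise has a real characteristic function, so the data reveal the phase of $e^{\mathrm itw'\theta_0}L_{G_x}(\mathrm it)$ modulo $\pi$. The efficient firms make the frontier the asymptotic slope of this phase.

Recovering the share is harder. The transform $L_{G_x}$ can have zeros in the right half-plane, and these can be moved without changing the phase. The gap removes that freedom. Partial knowledge of a potential plays a similar role in inverse scattering (Rundell and Sacks, 1994). Neither (ii) nor (iii) can be dropped.

**Proposition 1** *(a) For every $\delta\in(0,1/2)$ there are two observationally equivalent models that satisfy Assumption 1 except for (ii), one with efficient share $\delta$ and one with a different share. (b) If equality is allowed in (iii), then $\alpha_0$ is not identified.*

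## 2.3 Minimum distance estimation

Fix constants $\eta,t_0,b>0$, $\underline\delta,\rho\in(0,1)$ and $M>p+1$. Let $\mathcal G$ be the set of distributions on $\{0\}\cup[\eta,\infty)$ with

$$\delta(G)\ge\underline\delta,\qquad \sup_{|t|\ge t_0}|L_G(\mathrm it)-\delta(G)|\le\rho\,\delta(G),\qquad \int e^{bu}dG(u)\le M.\tag{2}$$

This set is closed under mixing. The middle condition holds with $t_0=V/(\rho\underline\delta)$ if the inefficient firms have a density of total variation at most $V$.

Let $\mathcal A$ be the collection of slabs $\{x:a'x\in I\}$, where $a\in\mathbb R^p$ and $I$ is a possibly unbounded interval. Define

$$\hat\phi_A(t;\theta)=\frac1N\sum_{i=1}^N\mathbf 1\{x_i\in A\}e^{\mathrm it(y_i-w_i'\theta)},$$

$$\hat d(\theta,A,G)=\int\Big|\operatorname{Im}\Big\{\hat\phi_A(t;\theta)\overline{L_G(\mathrm it)}\Big\}\Big|\frac{dt}{|t|(1+t^2)},\qquad \hat d(\theta)=\sup_{A\in\mathcal A}\inf_{G\in\mathcal G}\hat d(\theta,A,G).$$

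The criterion asks whether the residuals in every slab become symmetric when an independent draw from some $G\in\mathcal G$ is added. Symmetrization is the idea of Hunter, Wang and Hettmansperger (2007), and its Fourier form is due to Butucea and Vandekerkhove (2014).

Let $\hat\theta$ minimize $\hat d(\theta)$ over $\Theta=\{\|\theta\|\le M\}$, and let $\hat G$ minimize $\hat d(\hat\theta,\mathbb R^p,G)$ over $\mathcal G$, each up to $1/N$. Put $\hat\delta=\delta(\hat G)$. The estimator uses the bounds defining $\mathcal G$, but it uses no bandwidth and no information on the noise distribution.

# 3 Rates of Convergence

Let $\phi_*$ be the characteristic function of a symmetric reference distribution with variance below $M$ and a finite fourth moment. We assume that $\phi_*$ is positive and nonincreasing on $[0,\infty)$, as it is for every scale mixture of normals.

**Assumption 2** (i) $v_i$ is symmetric and independent of $(x_i,u_i)$, $Ev_i^2\le M$, and its characteristic function satisfies $\phi_v\ge\phi_*/2$. (ii) $G_x\in\mathcal G$ for almost every $x$. (iii) $\theta_0\in\Theta$, $\|w_i\|\le M$, and the eigenvalues of $E[w_iw_i']$ are at least $1/M$.

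Let $\mathcal P(\phi_*)$ be the set of models satisfying Assumption 2. All constants and $O_p$ statements below are uniform over this set. Define $d(\theta,A,G)$ and $d(\theta)$ by replacing $\hat\phi_A$ with its expectation, and let $R_N=\sup_{\theta,A,G}|\hat d(\theta,A,G)-d(\theta,A,G)|$.

**Lemma** *Under Assumption 2, (i) $ER_N\le CN^{-1/2}$; (ii) $d(\theta_0)=0$, and for every $h_0>0$ there is $d_0>0$ such that $d(\theta)\ge d_0$ for all $\theta\in\Theta$ with $\|\theta-\theta_0\|\ge h_0$.*

The lemma gives consistency of $\hat\theta$. The rate depends on the logarithmic integral

$$\mathcal I(\phi_*)=\int_0^\infty\frac{-\log\phi_*(t)}{1+t^2}\,dt.$$

**Theorem 2** *Suppose Assumption 2 holds, and let $\mathcal E_N=\|\hat\theta-\theta_0\|+|\hat\delta-\delta_0|$.*

*(i) If $\mathcal I(\phi_*)<\infty$, then $\mathcal E_N=O_p(N^{-1/2})$.*

*(ii) For any $\phi_*$, any $\epsilon\in(0,1)$ and any sequence $\tau_N\ge1$,*

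$$\mathcal E_N=O_p\Big(\frac1{\sqrt N\,\phi_*(\tau_N)}+e^{-(1-\epsilon)\eta\tau_N}\Big).$$

*(iii) If $\phi_*(t)=e^{-\sigma^2t^2/2}$, then $\mathcal E_N=O_p\big(\exp\{-(1-\epsilon)(\eta/\sigma)\sqrt{\log N}\}\big)$ for every $\epsilon>0$.*

Part (i) is the $\sqrt{NT}$ rate of HJL evaluated at $T=1$, although no firm is classified. It covers Laplace noise, and also normal noise whose variance differs across firms according to an independent gamma or lognormal distribution. For logistic noise, and Student noise with more than four degrees of freedom, $\mathcal I=\infty$ and part (ii) gives a polynomial rate.

The parametric rate has a simple source. Because of the gap, the inefficient firms contribute only rapid oscillations in $t$, which a band-limited filter removes exactly. The filter must decay as fast as $\phi_*$ to keep the variance finite, and a finite $\mathcal I(\phi_*)$ is what allows this.

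No other estimator avoids this limitation. For a scalar parameter $\psi_0$, let

$$\pi_N(r)=\inf_{\tilde\psi}\sup_{\mathcal P(\phi_*)}\Pr(|\tilde\psi-\psi_0|\ge r),$$

where the infimum is over all estimators.

**Theorem 3** *(i) Suppose $\mathcal I(\phi_*)=\infty$ and $\int t^2\phi_*(t)\,dt<\infty$. Let $\psi_0$ be $\delta_0$ or any coordinate of $\theta_0$. Then $\liminf_N\pi_N(\kappa/\sqrt N)\ge1/2$ for every $\kappa>0$. This remains true if the estimator is given the noise distribution.*

*(ii) Suppose $\phi_*(t)=e^{-\sigma^2t^2/2}$, and let $\psi_0$ be $\alpha_0$ or $\delta_0$. Then for every $\epsilon>0$,*

$$\liminf_N\pi_N\big(\exp\{-(1+\epsilon)(\eta/\sigma)\sqrt{\log N}\}\big)\ge1/2.$$

Subject to the integrability condition in (i), the rate $\sqrt N$ is therefore attainable if and only if $\mathcal I(\phi_*)<\infty$. With a normal reference, the minimax rate for the intercept and the share is

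$$\exp\{-(1+o(1))(\eta/\sigma)\sqrt{\log N}\},$$

which is faster than every power of $\log N$ and slower than every power of $N$.

The results also apply to the time averages of a panel with fixed $T$, provided the averages satisfy our assumptions. The regressors may then be time-invariant, and the noise may contain a permanent symmetric firm effect. Fixed-effect estimators confound both with inefficiency, however large $T$ is.

# 4 Conclusion

A mass of efficient firms and a gap below the frontier were introduced as conditions for selecting firms in a long panel. Under symmetric noise they identify the whole model from one cross section, without instruments, and the logarithmic integral decides whether the parametric rate survives. We have not derived a limiting distribution or a fast algorithm for the search over $\theta$ and slabs. Both would be useful for applied work.

# A Appendix: Proofs

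Let $\mathbb H=\{z:\operatorname{Re}z\ge0\}$. The constant $C$ may change from line to line. Probabilities and expectations are outer where necessary. We begin with four technical lemmas.

**Lemma A.1** *Let $G$ and $\tilde G$ be distributions on $[0,\infty)$ satisfying the first two conditions in (2).*

*(a) For every $c\ne0$ there is $t\in[t_0,t_0+3\pi/|c|]$ with $|\operatorname{Im}\{e^{\mathrm ict}L_G(\mathrm it)\overline{L_{\tilde G}(\mathrm it)}\}|\ge(1-\rho)^2\underline\delta^2$.*

*(b) There is $R=R(\underline\delta,\rho,t_0)$ such that $|L_G(z)|\ge(1-\rho)\underline\delta/2$ for $z\in\mathbb H$ with $|z|\ge R$.*

**Proof of Lemma A.1** (a) For $t\ge t_0$, both transforms have positive real part and modulus at least $(1-\rho)\underline\delta$. The product therefore has a continuous argument within $\pi$ of $ct$. This argument changes by more than $\pi$ over the stated interval, so it passes through an odd multiple of $\pi/2$.

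(b) The function $L_G-\delta(G)$ is analytic and bounded by one, so it is the Poisson integral of its boundary values. For $|z|>t_0$, the segment $[-\mathrm it_0,\mathrm it_0]$ has Poisson measure at most $2t_0/\{\pi(|z|-t_0)\}$. Hence

$$|L_G(z)-\delta(G)|\le\rho\,\delta(G)+\frac{2t_0}{\pi(|z|-t_0)}.\qquad\blacksquare$$

**Lemma A.2** *There are $m$ and $C$ with the following property. For each $G\in\mathcal G$ there is a real polynomial $P$ of degree at most $m$, with $P(0)=1$ and coefficients bounded by $C$, such that $P/L_G$ is analytic on a neighborhood of $\mathbb H$ and $|P(z)/L_G(z)|\le C(1+|z|)^m$ on $\mathbb H$.*

**Proof of Lemma A.2** The gap makes $\delta(G)$ weakly continuous. Together with the exponential moment, this makes $\mathcal G$ weakly compact. By Vitali's theorem, weak convergence in $\mathcal G$ implies locally uniform convergence of $L_G$ on $\{\operatorname{Re}z>-b\}$.

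Fix $G_1\in\mathcal G$. Choose $a\in(0,b)$ and $R'>R$ so that $L_{G_1}$ has no zero on the boundary of the rectangle $\mathcal R=[-a,R']\times[-R',R']$. For $G$ in a neighborhood of $G_1$, $|L_G|$ is uniformly bounded below on $\partial\mathcal R$. By Rouché's theorem, these $L_G$ have the same number of zeros $\zeta_j$ in $\mathcal R$, counted with multiplicity.

The zeros are invariant under conjugation. They are bounded away from the origin because $L_G(0)=1$ and $L_G'$ is uniformly bounded near zero. Take $P(z)=\prod_j(1-z/\zeta_j)$. The maximum principle bounds $P/L_G$ in $\mathcal R$, and Lemma A.1(b) gives the bound on $\mathbb H\setminus\mathcal R$. Finitely many such neighborhoods cover $\mathcal G$. ∎

Call an even entire function $K$ a *filter of width $\eta$* if $k(t)=K(\mathrm it)$ takes values in $[0,1]$ for real $t$, $k(0)=1$, and

$$\sup_z(1+|z|)^je^{-\eta|\operatorname{Re}z|}|K(z)|<\infty\quad\text{for every }j.$$

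Bernstein's inequality for functions of exponential type gives $|k'|\le\eta$. The following construction is Ingham's (1934).

**Lemma A.3** *Let $\Omega$ be continuous and strictly increasing on $[0,\infty)$, with $\Omega(0)=0$, $\Omega(\infty)=\infty$ and $\int_1^\infty\Omega(t)t^{-2}dt<\infty$. For every $\eta'>0$ there is a filter of width $\eta'$ with $k(t)\le Ce^{-\Omega(|t|)}$.*

**Proof of Lemma A.3** Define $s_j$ by $\Omega(s_j)=j$, and let $a_j=e/s_j$. Since $\sum_{j\ge1}s_j^{-1}=\int_{s_1}^\infty\lfloor\Omega(t)\rfloor t^{-2}dt<\infty$, we can choose $j_0$ with $2\sum_{j\ge j_0}a_j\le\eta'$. Put

$$K(z)=\prod_{j\ge j_0}\Big(\frac{\sinh a_jz}{a_jz}\Big)^2.$$

This is a filter of width $\eta'$ because $|\sinh(z)/z|\le e^{|\operatorname{Re}z|}\min(1,1/|z|)$. At $z=\mathrm it$, every factor is at most one and at least $\Omega(|t|)-j_0$ factors are at most $e^{-2}$. ∎

For $\theta\in\Theta$, $A\in\mathcal A$ and $G\in\mathcal G$, write $h=\|\theta-\theta_0\|$, $c_i=w_i'(\theta_0-\theta)$ and

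$$\Phi_A(t)=E\big[\mathbf 1\{x_i\in A\}e^{\mathrm it(c_i-u_i)}\big],\qquad D(t)=\operatorname{Im}\{\Phi_A(t)\overline{L_G(\mathrm it)}\}.$$

Assumption 2 gives

$$d(\theta,A,G)=\int\frac{\phi_v(t)|D(t)|}{|t|(1+t^2)}\,dt,\qquad |c_i|\le Mh,\qquad Ec_i^2\ge h^2/M.\tag{A.1}$$

The next lemma is the main step.

**Lemma A.4** *Suppose Assumption 2 holds. For a filter of width $\eta$, let $n=2m+3$ and*

$$B=\int(1+|t|)^nk(t)\,dt,\qquad J=\int(1+|t|)^nk(t)\frac{|D(t)|}{|t|}\,dt.$$

*Then, with $C$ independent of the filter and of $(\theta,A,G)$:*

*(a) $|E[c_i\mathbf 1\{x_i\in A,u_i=0\}]|\le C(J+Bh^2)$;*

*(b) if $A=\mathbb R^p$, then $|\delta(G)-\delta_0|\le C(J+Bh)$.*

**Proof of Lemma A.4** Let $F(z)=E[\mathbf 1\{x_i\in A\}(1+c_iz)e^{-zu_i}]$, so that $|\Phi_A(t)-F(\mathrm it)|\le Ch^2t^2$. Put

$$r_0=\frac{\Pr(x_i\in A,u_i=0)}{\delta(G)},\qquad r_1=\frac{E[c_i\mathbf 1\{x_i\in A,u_i=0\}]}{\delta(G)}.$$

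With $P$ from Lemma A.2, define

$$H(z)=P(-z)\frac{P(z)}{L_G(z)}\big\{F(z)-(r_0+r_1z)L_G(z)\big\}.$$

The atoms at zero cancel inside the braces. By the gap, what remains is at most $C(1+|z|)e^{-\eta\operatorname{Re}z}$ in modulus on $\mathbb H$. Hence $KH$ is analytic near $\mathbb H$ and decays on $\mathbb H$ faster than every power of $|z|$.

Apply Cauchy's theorem on large half-discs to $zK(z)H(z)$, and to $K(z)H(z)/z$ with an indentation at zero. Since $H(0)$ is real, taking imaginary parts gives

$$\int tk(t)\operatorname{Im}H(\mathrm it)\,dt=0,\qquad\int\frac{k(t)}t\operatorname{Im}H(\mathrm it)\,dt=-\pi H(0).\tag{A.2}$$

Let $q(t)=|P(\mathrm it)|^2$. On the imaginary axis,

$$\operatorname{Im}H(\mathrm it)+r_1tq(t)=\Big|\frac{P(\mathrm it)}{L_G(\mathrm it)}\Big|^2\operatorname{Im}\{F(\mathrm it)\overline{L_G(\mathrm it)}\}.$$

The right side is at most $C(1+|t|)^{2m}(|D(t)|+h^2t^2)$ in absolute value. Integrating against $tk(t)$ and $k(t)/t$, and using (A.2), we obtain

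$$|r_1|\int t^2qk\,dt\le C(J+Bh^2),\qquad\Big|r_1\int qk\,dt-\pi H(0)\Big|\le C(J+Bh^2).$$

Both $q$ and $k$ exceed $1/2$ on a neighborhood of zero that depends on neither $G$ nor the filter. The first inequality therefore gives (a).

If $A=\mathbb R^p$, then $H(0)=1-\delta_0/\delta(G)$. Since $|r_1|\le Ch$, $\int qk\,dt\le CB$ and $h\le2M$, the second inequality gives (b). ∎

**Proof of Theorem 1** Take two observationally equivalent models and condition on $x_i=x$. Denote their Laplace transforms by $L,\tilde L$, their atoms by $\delta,\tilde\delta$, and their noise characteristic functions by $\phi,\tilde\phi$. Choose $\eta,\underline\delta,\rho,t_0$ valid for both. With $c=w'(\theta_0-\tilde\theta_0)$,

$$e^{\mathrm ict}L(\mathrm it)\phi(t)=\tilde L(\mathrm it)\tilde\phi(t).$$

Multiply by $\overline{\tilde L(\mathrm it)}$. Since $\phi$ and $\tilde\phi$ are real and $\phi$ is nonzero on a dense set, $e^{\mathrm ict}L(\mathrm it)\overline{\tilde L(\mathrm it)}$ is real for all $t$. Lemma A.1(a) gives $c=0$. This holds for almost every $x$, so $\theta_0=\tilde\theta_0$.

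By Lemma A.1(b), $f=L/\tilde L$ is bounded and continuous on $\{z\in\mathbb H:|z|>R\}$ and analytic in the interior. It is real on the imaginary axis. The Schwarz reflection $f(-\bar z)=\overline{f(z)}$ extends it to a bounded analytic function on $\{|z|>R\}$, so $f$ is a convergent power series in $1/z$.

The gap implies $f(z)=\delta/\tilde\delta+O(e^{-\eta z})$ as $z\to+\infty$ along the real axis. Every nonconstant term of the series must therefore vanish. By analytic continuation, $L=(\delta/\tilde\delta)\tilde L$ on $\mathbb H$, and evaluation at zero gives $L=\tilde L$.

Finally, $L(\mathrm it)$ vanishes on no interval, since reflection across that interval would force $L\equiv0$. Hence $\phi=\tilde\phi$. ∎

**Proof of Proposition 1** Take the errors independent of $x_i$.

(a) Consider an atom $\delta$ at zero combined with a Gamma$(j,1)$ density. Its transform $\delta+(1-\delta)(1+z)^{-j}$ vanishes at

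$$z=-1+\{(1-\delta)/\delta\}^{1/j}e^{\mathrm i\pi/j}.$$

The real part is $j^{-1}\log\{(1-\delta)/\delta\}+O(j^{-2})$. Fix a large $j$, and write this real part as $2a$ with $a\in(0,1)$.

Mix the gamma density with a small amount of the exponential density of rate $a$. By Rouché's theorem, the resulting $G$ has $L_G(\zeta)=0$ for some $\zeta$ with $\operatorname{Re}\zeta>a$. Its density on $(0,\infty)$ lies between two positive multiples of $e^{-a\xi}$.

The function $\ell(\xi)=\frac12\operatorname{Re}(\zeta e^{-\zeta|\xi|})$ is even and integrates to one. For $\xi<0$,

$$(G*\ell)(\xi)=\tfrac12\operatorname{Re}\{\zeta e^{\zeta\xi}L_G(\zeta)\}=0,$$

and $|(G*\ell)(\xi)|\le Ce^{-a\xi}$ for $\xi>0$. The Laplace density $f$ of rate $a$ likewise satisfies $|f*\ell|\le Cf$. For small $\epsilon>0$, therefore,

$$\tilde G=\frac{G+\epsilon\,G*\ell}{1+\epsilon},\qquad\tilde f=\frac{f+\epsilon\,f*\ell}{1+\epsilon}$$

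are, respectively, a distribution on $[0,\infty)$ and a symmetric density with positive characteristic function. The pairs $(G,\tilde f)$ and $(\tilde G,f)$ give the same distribution of $v_i-u_i$. Their shares are $\delta$ and $\delta/(1+\epsilon)$.

(b) Let $v$ be normal, and let $u'$ have an atom at zero and otherwise a density on $[\eta,\infty)$. Let $Z$ be Bernoulli$(1/2)$, with all three independent. Then $u=u'+\eta Z$ satisfies (iii) with equality, and

$$\alpha_0+v-u=(\alpha_0-\eta/2)+\{v-\eta(Z-1/2)\}-u'.$$

The right side is a model satisfying Assumption 1 with a different intercept. ∎

**Proof of the Lemma in the main text** (i) Let $e_i(\theta)=y_i-w_i'\theta$, and let $\mathbb E_N$ denote the sample mean minus the expectation. Since $|\operatorname{Im}L_G(\mathrm it)|\le C|t|$,

$$\frac{|\operatorname{Im}\{(\hat\phi_A-E\hat\phi_A)\overline{L_G(\mathrm it)}\}|}{|t|}\le\Big|\mathbb E_N\Big[\mathbf 1\{x_i\in A\}\frac{e^{\mathrm ite_i(\theta)}-1}t\Big]\Big|+C\big|\mathbb E_N\mathbf 1\{x_i\in A\}\big|.$$

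The slabs form a VC class. The functions $\mathbf 1\{x_i\in A\}e_i(\theta)$ form a VC-subgraph class whose envelope $|y_i|+M^2$ has a uniformly bounded second moment. The map $\xi\mapsto(e^{\mathrm it\xi}-1)/t$ is 1-Lipschitz and vanishes at zero, so it increases neither the envelope nor the covering numbers.

Theorem 2.14.1 of van der Vaart and Wellner (1996) bounds an expected supremum of $|\mathbb E_N|$ by $CN^{-1/2}$ times the uniform entropy integral times the $L_2$ norm of the envelope. The supremum of the right side over $(\theta,A)$ thus has expectation at most $CN^{-1/2}$, uniformly in $t$. Integrating against $dt/(1+t^2)$ proves (i).

(ii) If $\Pr(x_i\in A)>0$, the distribution $G_A$ of $u_i$ given $x_i\in A$ belongs to $\mathcal G$, and $d(\theta_0,A,G_A)=0$. Slabs of probability zero contribute zero. Thus $d(\theta_0)=0$.

Now let $h\ge h_0$, and set

$$c_0=\frac{h_0}{\sqrt{2M}},\qquad a=(1-\rho)^2\underline\delta^2,\qquad t_1=t_0+\frac{3\pi}{c_0}+1.$$

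By (A.1), $|c_i|\le2M^2$ and $\Pr(|c_i|\ge c_0)\ge h_0^2/(8M^5)$. Partition $\{c:c_0\le|c|\le2M^2\}$ into a fixed finite number of intervals of length at most $a/(4t_1)$. For one of them, say $I$, the slab $A=\{c_i\in I\}$ has probability at least some fixed $p_0>0$. For any $\bar c\in I$,

$$\big|\Phi_A(t)/\Pr(x_i\in A)-e^{\mathrm i\bar ct}L_{G_A}(\mathrm it)\big|\le a/4\qquad\text{for }|t|\le t_1.$$

The functions $e^{\mathrm i\bar ct}L_{G_A}(\mathrm it)\overline{L_G(\mathrm it)}$ are uniformly Lipschitz in $t$. By Lemma A.1(a), for every $G\in\mathcal G$ the imaginary part has modulus at least $a/2$ on a subinterval of $[t_0,t_1]$ of fixed length. On that subinterval, $|D|\ge p_0a/4$ and $\phi_v\ge\phi_*(t_1)/2$. The claim follows from (A.1). ∎

**Proof of Theorem 2** Since $\hat d(\theta_0)\le R_N$, we have

$$d(\hat\theta)\le2R_N+1/N,\qquad d(\hat\theta,\mathbb R^p,\hat G)\le d_N:=2R_N+2/N.$$

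By the Lemma, $d_N=O_p(N^{-1/2})$ and $h=\|\hat\theta-\theta_0\|=o_p(1)$.

Evaluate all population quantities at $\theta=\hat\theta$. For the slabs $A_\pm=\{\pm c_i>0\}$, choose $G_\pm$ with $d(\hat\theta,A_\pm,G_\pm)\le d_N$. Consider the three pairs $(A_+,G_+)$, $(A_-,G_-)$ and $(\mathbb R^p,\hat G)$. For each of them and any $\tau\in[1,\infty]$, (A.1) and $|D|\le1$ give

$$J\le\bar J:=2d_N\sup_{|t|\le\tau}\frac{(1+|t|)^{n+2}k(t)}{\phi_*(t)}+\int_{|t|>\tau}(1+|t|)^nk(t)\,dt.$$

By (A.1) again,

$$E[|c_i|\mathbf 1\{u_i=0\}]\ge\underline\delta\,E|c_i|\ge\underline\delta\,h/M^2.$$

Lemma A.4(a), applied to $A_+$ and $A_-$, therefore yields $h\le C(\bar J+Bh^2)$. If $B$ stays bounded, the quadratic term can be absorbed with probability tending to one. Lemma A.4(b) then gives $\mathcal E_N=O_p(\bar J)$. It remains to choose the filter.

(i) Use Lemma A.3 with $\Omega(t)=-\log\phi_*(t)+\sqrt t$ and $\eta'=\eta$. With $\tau=\infty$, we get $\bar J\le Cd_N$.

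(ii) Let $K_0$ be the filter from Lemma A.3 with $\Omega(t)=\sqrt t$ and $\eta'=\epsilon\eta$. Put $a=(1-\epsilon)\eta/2$ and $\tau=\tau_N$. Multiply $K_0$ by the square of the window of van der Maas (1954):

$$K(z)=K_0(z)\frac{\cosh^2(a\sqrt{z^2+\tau^2})}{\cosh^2(a\tau)}.$$

This is a filter of width $\eta$ because $|\operatorname{Re}\sqrt{z^2+\tau^2}|\le|\operatorname{Re}z|+\tau$. It satisfies $k\le k_0$ everywhere and $k\le4e^{-2a\tau}k_0$ for $|t|\ge\tau$. Hence $B$ is bounded and

$$\bar J\le Cd_N/\phi_*(\tau)+Ce^{-(1-\epsilon)\eta\tau}.$$

(iii) It suffices to treat $\epsilon<1$. Apply (ii) with $\epsilon/2$ in place of $\epsilon$ and $\tau_N=(1-\epsilon/2)\sqrt{\log N}/\sigma$. The first term is a negative power of $N$ and is negligible. ∎

The lower bounds rest on the following construction. Let $\Lambda=\phi_*^2+(\phi_*')^2+(\phi_*'')^2$, and let $\mathrm{Hel}^2=\int(\sqrt{f_+}-\sqrt{f_-})^2$ denote the squared Hellinger distance between two densities.

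**Lemma A.5** *Suppose $\phi_*$ is integrable. There is $a_0>0$ with the following property. Let $\nu$ be a signed measure on $[\eta,\infty)$, let $\lambda$ be an even signed measure on $\mathbb R$, and suppose $|c|+\int e^{b|\xi|}(|\nu|+|\lambda|)(d\xi)\le a_0$. Put*

$$\Delta(t)=\mathrm ict+\int(e^{-\mathrm it\xi}-1)(\nu+\lambda)(d\xi).$$

*Then $\mathcal P(\phi_*)$ contains two models whose intercepts differ by $c$, whose shares differ by at least $|\nu(\mathbb R)|/2$, and whose distributions of $(y_i,x_i)$ satisfy*

$$\mathrm{Hel}^2\le C\int\big(|\Delta|^2+|\Delta'|^2+|\Delta''|^2\big)\Lambda\,dt.\tag{A.3}$$

*If $\lambda=0$, the two models have a common noise distribution that does not depend on $(c,\nu)$. In that case there is also a pair with this noise, satisfying (A.3), in which any given slope differs by $c$.*

**Proof of Lemma A.5** Let $v^0=v_*+ZS$ with independent terms. Here $v_*$ has characteristic function $\phi_*$, $Z$ is Bernoulli$(a_0)$, and $S$ has density proportional to $(1+\xi^2)^{-2}$.

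Write $\nu=\nu^+-\nu^-$ and $\lambda=\lambda^+-\lambda^-$ for the Jordan decompositions. Let $u_\pm$ be compound Poisson with Lévy measure $\nu^\pm$. Let $v_\pm$ be $v^0$ plus a compound Poisson variable with Lévy measure $\lambda^\pm$. Take $x$ uniform on $\{-1,1\}^p$, with all components independent, and set $y=\pm c/2+v_\pm-u_\pm$.

The shares are $\exp\{-\nu^\pm(\mathbb R)\}\ge e^{-a_0}$, and $Ee^{bu_\pm}\le e^{a_0}$. The noise characteristic functions are at least $(1-2a_0)e^{-2a_0}\phi_*$, and the noise variances exceed that of $v_*$ by at most $Ca_0$. For small $a_0$, both models therefore satisfy Assumption 2, and their shares differ by at least $|\nu(\mathbb R)|/2$.

The characteristic functions of $y$ satisfy $\phi_+=\phi_-e^\Delta$. The function $\phi_-$ is $\phi_*$ times a characteristic function with two bounded derivatives. Also, $\operatorname{Re}\Delta$ and $\Delta'$ are bounded. Thus $g=\phi_+-\phi_-$ satisfies

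$$|g|^2+|g''|^2\le C\big(|\Delta|^2+|\Delta'|^2+|\Delta''|^2\big)\Lambda.$$

With probability $a_0$, $y$ equals $S$ plus an independent variable with bounded second moment. The densities of $y$ therefore satisfy $f_\pm(y)\ge C^{-1}(1+y^2)^{-2}$. Plancherel's theorem gives

$$\mathrm{Hel}^2\le\int\frac{(f_+-f_-)^2}{f_-}\,dy\le C\int(1+y^2)^2(f_+-f_-)^2dy\le C\int|g-g''|^2dt,$$

which proves (A.3).

For slope $j$ and $\lambda=0$, use the frontiers $\pm cx_j/2$ and interchange $u_+$ and $u_-$ when $x_j=-1$. Given $x$, the two densities of $y$ are again $f_+$ and $f_-$ in some order, so the Hellinger distance is unchanged. ∎

**Proof of Theorem 3** We use Le Cam's two-point bound. If two models have values of $\psi_0$ at least $2r$ apart, then $\pi_N(r)\ge\{1-(N\,\mathrm{Hel}^2)^{1/2}\}/2$.

(i) Consider the real Hilbert space $L_2(\phi_*dt;\mathbb C)^3\oplus\mathbb R$ and the vectors

$$V_\xi=\big(e^{-\mathrm it\xi}-1,\,-\mathrm i\xi e^{-\mathrm it\xi},\,-\xi^2e^{-\mathrm it\xi},\,1\big),\qquad V=(-\mathrm it,\,-\mathrm i,\,0,\,1).$$

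We claim that $V$ lies in the closed span of $\{V_\xi:\xi\ge\eta\}$. Let $f=(f_0,f_1,f_2,a)$ be orthogonal to this span, and put

$$\Psi(\xi)=\operatorname{Re}\int(\bar f_0-\mathrm i\xi\bar f_1-\xi^2\bar f_2)e^{-\mathrm it\xi}\phi_*(t)\,dt.$$

Since $\int(1+t^2)\phi_*\,dt<\infty$, the function $\Psi$ is continuously differentiable and grows at most quadratically. Moreover,

$$\langle V_\xi,f\rangle=\Psi(\xi)-\Psi(0)+a,\qquad\langle V,f\rangle=\Psi'(0)+a.$$

In particular, $\Psi$ is constant on $[\eta,\infty)$.

Take a nonzero Schwartz function $g$ whose Fourier transform is supported in $[-1,1]$. Then $U=\{\Psi-\Psi(\eta)\}g$ lies in $L_1\cap L_2$ and vanishes on a half-line. For $|t|\ge2$, its Fourier transform $\hat U(t)$ is a finite sum of convolutions. Each convolves some $f_j\phi_*$, or a conjugate or reflection of it, with a bounded function supported in $[-1,1]$. The Cauchy–Schwarz inequality gives

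$$|\hat U(t)|\le C\phi_*(|t|-1)^{1/2}.$$

As $\mathcal I(\phi_*)=\infty$, it follows that $\int\log|\hat U(t)|(1+t^2)^{-1}dt=-\infty$. By Paley and Wiener (1934, Theorem XII), this integral is finite for every nonzero $L_2$ function that vanishes on a half-line. Hence $U=0$. Since $g$ has only isolated zeros, $\Psi$ is constant on $\mathbb R$. Thus $a=0$ and $\langle V,f\rangle=0$, which proves the claim.

Next, the Landau–Kolmogorov inequality on a half-line states that $\|f^{(j)}\|_\infty\le C\|f\|_\infty^{1-j/4}\|f^{(4)}\|_\infty^{j/4}$ for $j\le4$. Applied to $\phi_*$ on $[|t|,\infty)$, it gives $\Lambda\le C\phi_*$.

By the claim, for any $\epsilon>0$ we can therefore find a finitely supported $\nu$ on $[\eta,\infty)$ with $\nu(\mathbb R)\ge1/2$ such that, for $c=1$ and $\lambda=0$, the integral in (A.3) is at most $\epsilon$. Multiply $(c,\nu)$ by $8\kappa/\sqrt N$. For large $N$, Lemma A.5 gives two models with the same noise, values of $\psi_0$ at least $2\kappa/\sqrt N$ apart, and $N\,\mathrm{Hel}^2\le C\kappa^2\epsilon$. Letting $\epsilon\to0$ proves (i).

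(ii) Fix $\epsilon\in(0,1/2)$, and let

$$\tau=\frac{\sqrt{\log N}}{(1-2\epsilon)\sigma},\qquad\gamma=\frac\epsilon\sigma,\qquad W(\xi)=\cos\big(\tau\sqrt{\xi^2-\eta^2}\big).$$

The function $W$ is even and entire. Its zeros are $\pm\{\eta^2+(j-\frac12)^2\pi^2/\tau^2\}^{1/2}$ for $j\ge1$. At each zero $|W'|\ge\tau$, and each unit interval contains at most $C\tau$ zeros. Since $|\operatorname{Im}\sqrt{\xi^2-\eta^2}|\ge|\operatorname{Im}\xi|$,

$$|W(\xi)|\ge\sinh(\tau|\operatorname{Im}\xi|).\tag{A.4}$$

Let $Q_0(\xi)=e^{-\gamma^2\xi^2/2}/W(\xi)$ and $Q_1(\xi)=Q_0(\xi)/\xi^2$. For $l=0,1$, let $\mu_l$ put mass $-\operatorname{Res}Q_l$ at each zero of $W$. These measures are real, odd and supported on $\{|\xi|\ge\eta\}$. They satisfy $\int e^{b|\xi|}|\mu_l|(d\xi)\le C$ uniformly in large $N$.

We first separate the shares. Integrate $Q_0$ around the half-strip $\{\operatorname{Re}\xi>0,\ |\operatorname{Im}\xi|<2\eta\}$. Here and below, contours are closed along $|\operatorname{Re}\xi|=j\pi/\tau$ with $j\to\infty$. On those sides $|W|\ge1/2$ eventually, so their contributions vanish. By (A.4), for large $N$,

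$$\mu_0(0,\infty)=\frac1{2\pi}\int_{-2\eta}^{2\eta}\frac{e^{\gamma^2s^2/2}\,ds}{\cosh(\tau\sqrt{s^2+\eta^2})}+O(e^{-2\eta\tau})\ge\frac{e^{-\eta\tau}}{4\tau},$$

because the integrand is at least $e^{-\tau(\eta+|s|)}$. Choose the sign in $\mu=\mu_1\pm\mu_0$ so that $|\mu(0,\infty)|\ge e^{-\eta\tau}/(4\tau)$.

Let $\nu$ be twice the restriction of $\mu$ to $(0,\infty)$, let $\lambda=\mu-\nu$, and let $c=1/\cosh(\eta\tau)$. Then $\lambda$ is even, and

$$-\mathrm i\Delta(t)=ct-\int\sin(t\xi)\,\mu(d\xi).$$

The right side is the sum of all residues of $\sin(t\xi)\{Q_1(\xi)\pm Q_0(\xi)\}$, the term $ct$ being the residue at zero.

We now bound the Hellinger distance. Write this sum as integrals along the lines $\operatorname{Im}\xi=\pm Y$, where $Y=\epsilon\tau/\gamma^2$, and differentiate under the integral sign. For $j\le2$ and $|t|\le(1-\epsilon)\tau$, (A.4) gives

$$|\Delta^{(j)}(t)|\le C(1+Y)^2e^{\gamma^2Y^2/2-\epsilon\tau Y}\le C\tau^2e^{-\sigma^2\tau^2/2}.$$

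For all $t$, we have $|\Delta^{(j)}(t)|\le C(1+|t|)$ and $\Lambda(t)\le C(1+t^4)e^{-\sigma^2t^2}$.

Multiply $(c,\nu,\lambda)$ by a small fixed constant so that Lemma A.5 applies. The resulting models satisfy

$$N\,\mathrm{Hel}^2\le CN\tau^6e^{-(1-\epsilon)^2\sigma^2\tau^2}\to0.$$

Their intercepts and their shares each differ by at least $e^{-\eta\tau}/(C\tau)$. Since $\epsilon$ can be taken arbitrarily small, (ii) follows. ∎
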